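\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\inter}{int}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}
\title{Boundary Extremals and the Regularization of Weak Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

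\begin{abstract}
The minimum-norm controller of a Control Barrier Function (CBF) can be discontinuous or unbounded, and the safe set may admit no continuous safe feedback at all. This paper studies when an arbitrarily small deformation of the set removes these defects. For smooth control-affine systems and smooth CBFs with compact safe sets, we call a \emph{regularization} a deformation of size $O(\eps)$ after which the CBF condition holds on the boundary with a margin of order $\eps$. It yields a locally Lipschitz minimum-norm controller. For any compact convex input set, we prove that a regularization exists unless the boundary contains a complete Pontryagin extremal with bounded costate. Excluding such extremals on the positive or negative half-line gives a regularization from outside or inside, respectively. These conditions are also necessary under a rank condition, if the input set is strictly convex or the whole space. For systems in regular form, a relaxed version of the conditions suffices even when no bounded safe controller exists. As a consequence, with unconstrained inputs, every such CBF of a feedback linearizable system, a fully actuated mechanical system, or a quadrotor (within an attitude chart) can be regularized from both sides.
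\end{abstract}

\section{Introduction}

A Control Barrier Function (CBF) guarantees that a safe input is available at each state of a set. To obtain a safe closed-loop system, these inputs must be assembled into a sufficiently regular feedback, and this step can fail. Alyaseen, Atanasov, and Cort\'es~\cite{AAC} located the states at which the minimum-norm controller can be discontinuous or unbounded, and proved that they depend on the safe set but not on the function describing it. A remedy must therefore change the set. We ask when an arbitrarily small change is enough. The answer turns out to depend on the trajectories that can remain among the problematic states for infinite time.

\emph{Literature Review:} We refer to~\cite{Ames} for an overview of CBFs. The minimum-norm controller is locally Lipschitz under uniform relative degree one~\cite{Xu}, and continuous if the CBF condition is feasible on a neighborhood of the safe set~\cite{Konda}. When the condition holds strictly, smooth safe controllers exist~\cite{Artstein,Cohen}. The work~\cite{AAC} treats the remaining, \emph{weak}, CBFs and gives tests for boundedness. It leaves open whether a bounded minimum-norm controller can be replaced by a continuous one, and how to modify a CBF so that bounded inputs suffice. The converse theorems of~\cite{MC} construct CBFs for sets that already have a Lipschitz safe controller. The works~\cite{Brunke,Lin} repair a safe set by searching over a parametrized family, with no guarantee that a nearby solution exists. Topology can rule out strict CBFs~\cite{KK,dSA}. In the other direction, \cite[Lemma~1]{dSA} enlarges a safe set to a strictly invariant one, assuming that a continuous controller satisfies the CBF condition on a neighborhood. For linear systems, invariant sets are classically approximated by scaling and Minkowski operations~\cite{BM,RT}. We know of no earlier criterion for approximating a given weak CBF of a nonlinear system by strict ones.

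Our arguments draw on ideas from other areas. Boundaries of maximal safe sets are known to contain Pontryagin extremals~\cite{DL}. The duality between strictly monotone functions and recurrence appears in~\cite{Sullivan,BS}, and our results are analogous to the existence of Hamilton--Jacobi subsolutions that are strict outside the Aubry set~\cite{FS}. The absence of bounded solutions is the hypothesis of the dichotomy theory of~\cite{SS}.

\emph{Statement of Contributions:} We consider smooth systems and a single smooth CBF with compact safe set. We first answer the continuity question of~\cite{AAC} in the negative: even for two double integrators, a bounded minimum-norm controller does not imply that a continuous safe controller exists. We then study \emph{regularizations}, which are deformations of size $O(\eps)$ that produce a margin of order $\eps$. Theorem~\ref{thm:compact} shows that, for any system and any compact convex input set, boundary extremals with bounded costate are the only possible obstruction. Theorem~\ref{thm:iff} shows that they are an actual obstruction when a rank condition holds and the input set is strictly convex or the whole space. Theorem~\ref{thm:unbounded} covers unbounded minimum-norm controllers for systems in regular form, with no rank condition. For triangular systems, which include the feedback linearizable ones, and for the quadrotor, the obstruction never occurs. All of their CBFs can then be regularized from inside and outside, and existing input bounds are preserved up to an arbitrarily small enlargement.

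\emph{Notation:} Smooth means $C^\infty$. Gradients and costates are row vectors, and subscripts such as $F_y$ denote partial Jacobians. We write $\inter$ and $\partial$ for interior and boundary, $\|\cdot\|$ for the Euclidean norm, and $\mathbb{B}_M$ for the closed ball of radius $M$ about $0\in\real^m$. A compact convex set is \emph{strictly convex} if each nonzero linear functional has a unique maximizer on it, as is the case for intervals and ellipsoids.

\section{Problem Statement}

Let $\Xc\subseteq\real^n$ be open, and consider
\begin{equation}\label{eq:sys}
 \dot x=v(x,u)\triangleq f(x)+G(x)u,\qquad u\in\Uc,
\end{equation}
where $f$ and $G$ are smooth, and $\Uc$ is either $\real^m$ or a nonempty compact convex subset of it. Throughout, $h:\Xc\to\real$ is smooth, $\Cc\triangleq\{h\ge0\}$ is nonempty and compact, and $\nabla h\neq0$ on $\{h=0\}=\partial\Cc$. We write
\[
 a\triangleq\nabla h\,f,\qquad b\triangleq\nabla h\,G,\qquad
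 \ell(x,u)\triangleq a(x)+b(x)u,\qquad H(x)\triangleq\sup_{u\in\Uc}\ell(x,u).
\]

\begin{definition}[CBF and Strict CBF]
The \emph{margin} of $h$ is $\mar(h)\triangleq\inf_{x\in\partial\Cc}H(x)$. We call $h$ a \emph{CBF for $\Uc$} if $\mar(h)\ge0$, and a \emph{strict} CBF if $\mar(h)>0$.
\end{definition}

The usual definition requires $H+\alpha(h)\ge0$ on $\Cc$ for an extended class-$\kappa$ function $\alpha$. This implies $\mar(h)\geq0$, so our results apply to it. In~\cite{AAC}, a CBF is called \emph{strong} if that inequality holds on an open set containing $\Cc$, and \emph{weak} otherwise. The set of possible discontinuities identified there is
\[
 \Zc\triangleq\{x\in\partial\Cc\mid a(x)=0,\ b(x)=0\}.
\]
A CBF for $\real^m$ is strict exactly when $\Zc=\emptyset$.

\begin{definition}[Regularization]\label{def:reg}
A \emph{regularization} of a CBF $h$ is a family $(h_\eps)_{0<\eps<\eps_0}$ of smooth functions, equal to $h$ outside a fixed compact subset of $\Xc$, such that
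\[
 \|h_\eps-h\|_{C^k}=O(\eps)\ \text{ for every }k,\qquad
 \mar(h_\eps)\ge c\,\eps\ \text{ for some }c>0.
\]
With $\Cc_\eps\triangleq\{h_\eps\ge0\}$, it is \emph{outer} if $\Cc\subset\inter\Cc_\eps$, and \emph{inner} if $\Cc_\eps\subset\inter\Cc$.
\end{definition}

For small $\eps$, the set $\Cc_\eps$ is diffeomorphic to $\Cc$ and its boundary is within $O(\eps)$ of $\partial\Cc$. An inner regularization respects every state constraint that $\Cc$ does, while an outer one retains every initial condition. If $h_\eps=h+\eps\varphi+O(\eps^2)$ uniformly, with $\varphi$ continuous and positive (resp., negative) on $\partial\Cc$, then the outer (resp., inner) inclusion holds for small $\eps$.

\begin{problem}
Given a CBF $h$, determine whether it has a regularization, an outer regularization, or an inner regularization.
\end{problem}

We treat the three cases together through an index $\sigma\in\{0,1,-1\}$. A $\sigma$-regularization is an arbitrary one if $\sigma=0$, an outer one if $\sigma=1$, and an inner one if $\sigma=-1$. The corresponding time intervals are
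\[
 I_0\triangleq\real,\qquad I_1\triangleq[0,\infty),\qquad I_{-1}\triangleq(-\infty,0].
\]

\section{Regular Safe Controllers: Limitations of a Fixed Safe Set}

We first recall what strictness provides. The next facts are known, cf.~\cite{AAC,Artstein} and \cite[Prop.~1]{dSA}, and we include the short proof.

\begin{lemma}[Strict CBF Implies Regular Controllers]\label{lem:strict}
Let $h$ be a strict CBF for $\Uc$. For every large enough $\gamma$, we have $H+\gamma h>0$ on an open set $\Dc\supset\Cc$, and there is a smooth $k:\Dc\to\Uc$ with $\ell(x,k(x))+\gamma h(x)>0$. Moreover, for every locally Lipschitz $u_{\rm nom}$, the safety filter
\begin{equation}\label{eq:filter}
 x\mapsto\operatorname*{arg\,min}_{u\in\real^m}\big\{\|u-u_{\rm nom}(x)\|^2\ \big|\ \ell(x,u)+\gamma h(x)\ge0\big\}
\end{equation}
is locally Lipschitz on $\Dc$.
\end{lemma}
\begin{proof}
The function $H$ is lower semicontinuous, so it is positive near $\partial\Cc$ and bounded below on $\Cc$. On the rest of $\Cc$, $h$ is bounded away from zero. This gives the first claim. A partition of unity combines locally valid constant inputs into $k$. Where $b\ne0$, the filter equals $u_{\rm nom}+\max\{0,-\ell(x,u_{\rm nom})-\gamma h\}\,b^T/\|b\|^2$. At a point of $\Dc$ where $b=0$ we have $a+\gamma h>0$, so the filter equals $u_{\rm nom}$ nearby.
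\end{proof}

The minimum-norm controller $u^*$ is~\eqref{eq:filter} with $u_{\rm nom}=0$. Its values on $\partial\Cc$ do not depend on $\gamma$. If $\Uc=\mathbb B_M$ in Lemma~\ref{lem:strict}, then $\|u^*\|\le M$ on $\Dc$.

Without strictness there may be no continuous feedback satisfying the CBF condition, even for controllable linear systems.

\begin{example}[No Bounded Safe Controller]\label{ex:unbounded}
Let $\dot x_1=x_2$, $\dot x_2=u$, and $h=1-x_1^2-x_2^4$. Then $a=-2x_1x_2$ and $b=-4x_2^3$, so $h$ is a CBF for $\real$. At boundary points with $x_1,x_2>0$ we have $|u^*|=x_1/(2x_2^2)$, which is unbounded near $(1,0)$.
\end{example}

\begin{example}[Bounded, but No Continuous Safe Controller]\label{ex:bounded}
Let $\dot x_1=x_2$, $\dot x_2=u_1$, $\dot x_3=x_4$, $\dot x_4=u_2$. Put $r=x_1$, $s=x_2-1$, and $\chi=r(s^2-r^2)^2$. Then $\chi_r=(s^2-r^2)(s^2-5r^2)$ and $\chi_s=4rs(s^2-r^2)$, so
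\begin{equation}\label{eq:chi}
 \chi_r+\operatorname{sgn}(rs)\chi_s=(s^2-r^2)(|s|-|r|)(|s|+5|r|)\ge0.
\end{equation}
Let $V=x_1^2+x_1x_2+x_2^2$. In the $(x_1,x_2)$-plane, take discs $D_1,D_2,D_3$ centered at $(0,1)$ with increasing radii, so small that $x_2>0$, $V<2$, and $1-\chi<2$ on $D_3$. A cutoff gives a smooth $W(x_1,x_2)$ that equals $1-\chi$ on $D_2$, equals $V$ outside $D_3$, and is less than $2$ on $D_3$. Let $\kappa(x_1,x_2)\ge0$ be smooth, zero on $D_1$, and equal to a large constant outside $D_2$. Define
\[
 \zeta=x_4+\kappa x_3,\qquad h=4-W-x_3^2-\zeta^2 .
\]
The set $\Cc$ is compact. A critical point of $h$ with $h=0$ would have $\zeta=x_3=0$, $V=4$, and $\nabla V=0$, so there is none.

Take $u_1=x_2\operatorname{sgn}(rs)$ on $D_2$ and $u_1=-x_1-x_2$ elsewhere, and choose $u_2$ so that $\dot\zeta=-x_3-\kappa\zeta$. These inputs are bounded on $\Cc$, and on $\partial\Cc$ they give
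\[
 \dot h=-\dot W+2\kappa(4-W),\qquad 4-W\geq0 .
\]
This is nonnegative on $D_2$ by~\eqref{eq:chi}, outside $D_3$ because $\dot V=-V$, and in between because $\kappa$ is large. Thus $h$ is a CBF for some $\mathbb B_M$. For this input set $H$ is locally Lipschitz, and on $\Cc$ the function $h$ dominates a positive multiple of the distance to $\partial\Cc$. Hence $H+\gamma h\ge0$ and $\|u^*\|\le M$ on $\Cc$ for large $\gamma$.

Now consider the boundary points with $(x_1,x_2)\in D_1$, $x_3=\sqrt{4-W}$, and $x_4=0$. There
\[
 \ell(x,u)=(s^2-r^2)\big(x_2(s^2-5r^2)+4rs\,u_1\big).
\]
The first factor changes sign across the lines $s=\pm r$. A continuous feedback with $\ell\ge0$ must make the second factor vanish on them, so $u_1=\pm x_2$ for $s=\pm r\neq0$. Letting $r\to0$ gives a contradiction.
\end{example}

\section{Extremals on the Boundary of the Safe Set}

This section introduces the trajectories that can obstruct regularization, and a duality lemma that produces a deformation when they are absent.

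\begin{definition}[Boundary Extremal]\label{def:ext}
A \emph{boundary extremal} on an interval $I$ consists of a measurable, locally bounded $u:I\to\Uc$ and locally Lipschitz $x$ and $P$ such that
\[
 \dot x=v(x,u),\qquad \dot P=-P\,v_x(x,u)\qquad\text{a.e.},
\]
and, for all $t\in I$,
\[
 x(t)\in\partial\Cc,\qquad H(x(t))=0,\qquad P(t)=\rho(t)\nabla h(x(t))\ \text{ with }\rho(t)>0 .
\]
It is \emph{bounded} if $P$ is bounded on $I$, and \emph{singular} if $x(t)\in\Zc$ for all $t$.
\end{definition}

Since $h(x(t))\equiv0$, we have $\ell(x,u)=0=H(x)$ a.e. Thus $u$ maximizes the Hamiltonian $Pv(x,\cdot)$, as in Pontryagin's principle. If $\Uc=\real^m$, every boundary extremal is singular. The same holds if $h$ is a CBF for a compact convex $\Uc_0\subset\inter\Uc$, because then $H\ge\delta\|b\|$ on $\partial\Cc$ for some $\delta>0$.

For $P=\rho\nabla h$, the symmetry of the Hessian gives $\dot P+Pv_x=\dot\rho\nabla h+\rho\,\ell_x$. The costate equation is therefore equivalent to
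\begin{equation}\label{eq:adj}
 \ell_x(x,u)=\lambda\nabla h(x),\qquad\dot\rho=-\lambda\rho ,
\end{equation}
for a scalar $\lambda(t)$. The first equation is a linear relation among $\nabla h$, $\nabla a$, and the $\nabla b_i$. These are essentially the rows of the matrix in the boundedness test~\cite[Thm.~V.1]{AAC}. The multiplier $\lambda$ is the rate at which small displacements normal to $\partial\Cc$ grow.

\begin{lemma}[No Bounded Path Implies a Strictly Monotone Function]\label{lem:dual}
Let $S\subset\real^N$ and $\Rc\subset S\times\real^N\times\real$ be compact, and let each fiber $\Rc(s)=\{(w,\lambda)\mid(s,w,\lambda)\in\Rc\}$ be convex, possibly empty. Call a locally Lipschitz pair $(s,\rho):I\to S\times(0,\infty)$ a \emph{path} if $(\dot s,-\dot\rho/\rho)\in\Rc(s)$ a.e. If there is no path on $I_\sigma$ with $\rho$ bounded, then there is a polynomial $\varphi$ such that
\begin{equation}\label{eq:mono}
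 \nabla\varphi(s)w-\lambda\varphi(s)>0\quad\text{for all }(s,w,\lambda)\in\Rc,
\end{equation}
and $\sigma\varphi>0$ on $S$ if $\sigma\ne0$.
\end{lemma}

Inequality~\eqref{eq:mono} says that $\rho\,\varphi(s)$ increases strictly along paths. The proof is in the Appendix.

\section{Conditions for Regularization}

\subsection{Compact Input Sets}

The first result places no structural assumption on the system.

\begin{theorem}[Regularization with a Compact Input Set]\label{thm:compact}
Let $h$ be a CBF for a compact convex set $\Uc$. If there is no bounded boundary extremal on $I_\sigma$, then $h$ has a $\sigma$-regularization for the same $\Uc$, of the form $h_\eps=h+\eps\varphi$.
\end{theorem}
\begin{proof}
We obtain $\varphi$ from Lemma~\ref{lem:dual}, and then show that at each point of $\partial\Cc_\eps$ a suitable input can be taken from a nearby point of $\partial\Cc$.

For $x\in\partial\Cc$, decompose
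\[
 \ell_x(x,u)=\lambda(x,u)\nabla h(x)+r(x,u),\qquad r(x,u)\perp\nabla h(x).
\]
Both $\lambda$ and $r$ are continuous, and affine in $u$. Since $\Uc$ is compact, $H$ is continuous. Hence
\[
 \Rc=\big\{(x,v(x,u),\lambda(x,u))\ \big|\ x\in\partial\Cc,\ u\in\Uc,\ H(x)=\ell(x,u)=0,\ r(x,u)=0\big\}
\]
is compact with convex fibers. By measurable selection of $u$ and~\eqref{eq:adj}, each path of $\Rc$ defines a boundary extremal, which is bounded if $\rho$ is. Lemma~\ref{lem:dual} with $S=\partial\Cc$ thus provides $\varphi$. We multiply it by a cutoff that has compact support in $\Xc$ and equals one near $\partial\Cc$. The sign of $\varphi$ gives the required inclusion of sets, so only the margin needs to be estimated.

Suppose that the estimate fails. Then there are $\eps_j\to0$ and $x_j$ with $h(x_j)+\eps_j\varphi(x_j)=0$ such that
\begin{equation}\label{eq:fail}
 \ell(x_j,u)+\eps_j\nabla\varphi(x_j)v(x_j,u)\le\eps_j/j\quad\text{for all }u\in\Uc .
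\end{equation}
Along a subsequence, $x_j\to x\in\partial\Cc$ with $H(x)\le0$, and hence $H(x)=0$. The set $\Uc_x=\{u\in\Uc\mid\ell(x,u)=0\}$ is nonempty, compact, and convex. Put
\[
 E(u)=\nabla\varphi(x)v(x,u)-\lambda(x,u)\varphi(x).
\]
By~\eqref{eq:mono}, the compact convex set $\{(E(u),r(x,u))\mid u\in\Uc_x\}$ does not meet the cone $(-\infty,0]\times\{0\}$. Strict separation gives $\theta\ge0$ and $\tau\in\real^n$ with $\theta E-r\tau>0$ on $\Uc_x$. By compactness we may increase $\theta$ slightly, and then rescale so that $\theta=1$. Since $r\perp\nabla h(x)$, we may also project $\tau$ onto the tangent space. Thus
\begin{equation}\label{eq:sep}
 \nabla h(x)\tau=0,\qquad E(u)-r(x,u)\tau>0\quad\text{for all }u\in\Uc_x .
\end{equation}

Let $d=\tau+\varphi(x)\nabla h(x)^T/\|\nabla h(x)\|^2$. Then $h(x_j+\eps_jd)=o(\eps_j)$. Because $\nabla h(x)\ne0$, there are points
\[
 \bar x_j=x_j+\eps_jd+o(\eps_j)\in\partial\Cc .
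\]
As $h$ is a CBF, there are $u_j\in\Uc$ with $\ell(\bar x_j,u_j)\ge0$. Along a subsequence $u_j\to u$, and $0\le\ell(x,u)\le H(x)=0$ shows that $u\in\Uc_x$. A first-order expansion gives
\[
 \ell(x_j,u_j)\ge-\eps_j\ell_x(x,u)d+o(\eps_j)
 =-\eps_j\big(\lambda(x,u)\varphi(x)+r(x,u)\tau\big)+o(\eps_j).
\]
The left side of~\eqref{eq:fail} at $u_j$ is therefore at least $\eps_j(E(u)-r(x,u)\tau)+o(\eps_j)$. By~\eqref{eq:sep}, this contradicts~\eqref{eq:fail}.
\end{proof}

The requirements on $\varphi$ in Lemma~\ref{lem:dual} are linear inequalities, so finding the deformation is a convex feasibility problem. For the minimum-norm controller, the theorem takes the following form.

\begin{corollary}[From Bounded to Lipschitz Min-Norm Controllers]\label{cor:bounded}
Let $h$ be a CBF for $\real^m$ with $\|u^*\|\le M$ on $\partial\Cc$, and assume that there is no bounded singular boundary extremal on $I_\sigma$. Then, for each $\delta>0$, $h$ has a $\sigma$-regularization for $\mathbb B_{M+\delta}$. For large $\gamma$, the minimum-norm controller of $h_\eps$ is locally Lipschitz and bounded by $M+\delta$ on a neighborhood of $\Cc_\eps$.
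\end{corollary}
\begin{proof}
Since $h$ is a CBF for $\mathbb B_M$, all boundary extremals for $\mathbb B_{M+\delta}$ are singular. Apply Theorem~\ref{thm:compact} and Lemma~\ref{lem:strict}.
\end{proof}

\subsection{An Exact Characterization}

The condition on extremals is also necessary when
\begin{equation}\label{eq:rank}
 \nabla h(x),\nabla b_1(x),\dots,\nabla b_m(x)\ \text{ are linearly independent for all }x\in\Zc .
\end{equation}
This holds, for instance, if $G$ is constant with full column rank and $h$ has a negative definite Hessian.

\begin{theorem}[Necessary and Sufficient Condition]\label{thm:iff}
Let $\Uc$ be $\real^m$, or compact and strictly convex. Let $h$ be a CBF for $\Uc$ that satisfies~\eqref{eq:rank}. Then $h$ has a $\sigma$-regularization if and only if there is no bounded boundary extremal on $I_\sigma$.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} For compact $\Uc$ this is Theorem~\ref{thm:compact}. Let $\Uc=\real^m$. Near a point of $\Zc$, the restriction of $b$ to $\partial\Cc$ is a submersion. Each nearby $x\in\partial\Cc$ is therefore within $O(\|b(x)\|)$ of a boundary point where $b=0$, and $a\ge0$ at that point. So $a+M\|b\|\ge0$ locally on $\partial\Cc$, for some $M$. The same is true near the other boundary points, where $a>0$ or $b\ne0$. By compactness $u^*$ is bounded on $\partial\Cc$, and Corollary~\ref{cor:bounded} applies.

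\emph{Necessity.} Let $(h_\eps)$ be a $\sigma$-regularization. The functions $(h_\eps-h)/\eps$ are bounded in $C^2$, so along a sequence $\eps\to0$ they converge in $C^1$ to some $\varphi$, and $\sigma\varphi\ge0$ on $\partial\Cc$. Take a boundary extremal on $I_\sigma$, and fix a time at which~\eqref{eq:adj} and $\ell(x,u)=0$ hold. We claim that there are $x_\eps=x+O(\eps)$ and $u_\eps\to u$ in $\Uc$ with
\begin{equation}\label{eq:claim}
 h_\eps(x_\eps)=0,\qquad\nabla h_\eps(x_\eps)v(x_\eps,u_\eps)\ge c\,\eps .
\end{equation}

If $b(x)=0$, then $x\in\Zc$. The map $(h_\eps,\nabla h_\eps G)$ is $O(\eps)$-close in $C^1$ to $(h,b)$, which is a submersion at $x$. It therefore has a zero $x_\eps=x+O(\eps)$. At this point $\nabla h_\eps v$ does not depend on the input, so $u_\eps=u$ works.

If $b(x)\ne0$, then $\Uc$ is compact because $H(x)=0$, and $u$ is the unique maximizer of $\ell(x,\cdot)$. Take any zero $x_\eps=x+O(\eps)$ of $h_\eps$, and let $u_\eps$ maximize $\nabla h_\eps(x_\eps)v(x_\eps,\cdot)$. Uniqueness gives $u_\eps\to u$. This proves the claim.

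The equality in~\eqref{eq:claim} gives $\nabla h(x)(x_\eps-x)=-\eps\varphi(x)+o(\eps)$. Expanding the inequality and using~\eqref{eq:adj},
\[
 c\,\eps\le\ell(x,u_\eps)+\lambda\nabla h(x)(x_\eps-x)+\eps\nabla\varphi(x)v(x,u)+o(\eps).
\]
Since $\ell(x,u_\eps)\le H(x)=0$, we obtain $\nabla\varphi\,v-\lambda\varphi\ge c$ at almost every time. Thus $\psi(t)=\rho(t)\varphi(x(t))$ satisfies
\[
 \dot\psi\ge c\rho\ge c'|\psi|
\]
for some $c'>0$, and it is strictly increasing. If $\psi$ is positive at some time, it grows exponentially forward. If it is negative at some time, $|\psi|$ grows exponentially backward. For $\sigma=0$ one of the two occurs. For $\sigma=1$ we have $\psi(1)>\psi(0)\ge0$, and for $\sigma=-1$ we have $\psi(-1)<\psi(0)\le0$. In each case $\rho$ is unbounded on $I_\sigma$.
\end{proof}

\begin{remark}[Strictness Is Needed for Safety Filters]
Let $h$ be a CBF for $\real^m$ that satisfies~\eqref{eq:rank} and is not strict. There is a smooth curve in $\partial\Cc$ starting in $\Zc$ along which $b=t\,e_1^T$ and $a\le Lt$ for small $t\ge0$. For $u_{\rm nom}=-(L+1)e_1$, the filter~\eqref{eq:filter} changes the input by at least $1$ when $t>0$, and does not change it when $t=0$. Under~\eqref{eq:rank}, strictness is therefore necessary for the filter to be continuous for every constant nominal input.
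\end{remark}

\subsection{Unbounded Min-Norm Controllers}

The proof of Theorem~\ref{thm:compact} takes inputs from nearby points, and breaks down if they are unbounded. We now use a different deformation, which carries the set $\{h=0,\ b=0\}$ exactly onto the corresponding set of $h_\eps$. It applies to systems in \emph{regular form}~\cite{Utkin}. This means that, in smooth coordinates $x=(y,z)$ on a neighborhood of $\Cc$,
\begin{equation}\label{eq:regular}
 \dot y=F(y,z),\qquad\dot z=\tilde f(y,z)+\tilde G(y,z)u,
\end{equation}
with $\tilde G$ of full row rank. Every system with constant $G$ has this form. So does every mechanical system, underactuated or not, whose inputs enter as generalized forces through a constant matrix: take for $z$ the actuated momenta. Definitions~\ref{def:reg} and~\ref{def:ext} do not depend on the coordinates. For~\eqref{eq:regular} with $\Uc=\real^m$,
\begin{equation}\label{eq:marreg}
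 \mar(h)=\inf\{h_yF\mid h=0,\ h_z=0\}.
\end{equation}
Unbounded inputs can move $z$ arbitrarily fast, so we allow $z$ to chatter along extremals.

\begin{definition}[Relaxed Extremal]
A \emph{relaxed extremal} is a locally Lipschitz curve $(y,p)$, with $p$ never zero, such that a.e.\ $(\dot y,\dot p)$ is a convex combination of vectors $(F(y,z),-pF_y(y,z))$ with $z$ satisfying
\begin{equation}\label{eq:relaxed}
 (y,z)\in\Zc,\qquad p\in\real_{>0}\,h_y(y,z),\qquad pF_z(y,z)=0 .
\end{equation}
It is \emph{bounded} if $p$ is bounded.
\end{definition}

Note that~\eqref{eq:relaxed} implies $pF(y,z)=0$. Every singular boundary extremal defines a relaxed one: its costate is $P=(p,0)$, and the costate equation reads $\dot p=-pF_y$, $0=-pF_z$.

\begin{theorem}[Regularization without Boundedness]\label{thm:unbounded}
Let the system be in regular form, and let $h$ be any CBF for $\real^m$. If there is no bounded relaxed extremal on $I_\sigma$, then $h$ has a $\sigma$-regularization for $\real^m$.
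\end{theorem}
\begin{proof}
If $y$ is absent, then $b\ne0$ on $\partial\Cc$, and it suffices to add $\eps\sigma$ times a cutoff to $h$. Otherwise, we move each pair $(x,\nabla h(x))$ along a Hamiltonian flow that preserves the set of covectors annihilating $G$.

\emph{Step 1: a monotone function of $(y,p)$.} Let $\Zc_1=\{x\in\Zc\mid h_yF_z=0\}$. For $x=(y,z)\in\Zc_1$, put $\xi=h_y/\|h_y\|$ and $\lambda=\xi F_y\xi^T$, and form the triple
\[
 \big((y,\xi),\ (F,\,-\xi F_y+\lambda\xi),\ \lambda\big).
\]
Let $\Rc$ be the fiberwise convex hull of these triples. It is compact by Carath\'eodory's theorem. With $p=\rho\xi$, its paths are relaxed extremals. Apply Lemma~\ref{lem:dual}, taking for $S$ the product of the $y$-projection of $\partial\Cc$ and the unit sphere, and set
\[
 \Phi_0(y,p)=\|p\|\,\varphi(y,p/\|p\|),\qquad
 E(x)=\big(\partial_y\Phi_0\,F-pF_y\,\partial_p\Phi_0\big)\big|_{p=h_y(x)} .
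\]
Here $E$ is the derivative of $\Phi_0$ in the direction $(F,-pF_y)$, so~\eqref{eq:mono} gives $E>0$ on $\Zc_1$. Since $\Zc$ is compact, there is $K>0$ such that
\begin{equation}\label{eq:D}
 D\triangleq E+K\|h_yF_z\|^2/\|h_y\|>0\quad\text{on }\Zc .
\end{equation}

\emph{Step 2: the Hamiltonian.} For a covector $P=(p,q)\ne0$, define
\[
 \Phi(x,P)=\vartheta\,\Big(\Phi_0(y,p)-K\,\frac{q\,F_z(x)^Tp^T}{\|p\|}\Big)+(1-\vartheta)\,\sigma\|P\| .
\]
Here $\vartheta\in[0,1]$ is a smooth function of $\|q\|^2/\|P\|^2$ that equals one near zero and is supported in a small neighborhood of zero. The function $\Phi$ is smooth and positively homogeneous of degree one in $P$. If $\sigma\neq0$ and the support is small enough, then $\sigma\Phi>0$ for $x\in\partial\Cc$. Consider the flow
\begin{equation}\label{eq:flow}
 \frac{dx}{d\eps}=-\partial_P\Phi,\qquad\frac{dP}{d\eps}=\partial_x\Phi .
\end{equation}
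On $\{q=0\}$ it reduces to
\[
 \frac{dy}{d\eps}=-\partial_p\Phi_0,\qquad
 \frac{dz}{d\eps}=K\frac{F_z^Tp^T}{\|p\|},\qquad
 \frac{dp}{d\eps}=\partial_y\Phi_0,\qquad
 \frac{dq}{d\eps}=0 .
\]
By uniqueness of solutions, both $\{q=0\}$ and its complement are invariant. At $(x,\nabla h(x))$ with $h_z(x)=0$, the derivative of $pF$ along the flow equals $D(x)$.

\emph{Step 3: the deformed function.} For $x$ near $\partial\Cc$, let $(X_\eps(x),P_\eps(x))$ solve~\eqref{eq:flow} from $(x,\nabla h(x))$. Euler's identity $P\,\partial_P\Phi=\Phi$ implies that the flow preserves the one-form $P\,dx$, since its derivative along the flow is
\[
 \partial_x\Phi\,dx-P\,d(\partial_P\Phi)=d\Phi-d(P\,\partial_P\Phi)=0 .
\]
Hence $P_\eps\,\partial_xX_\eps=\nabla h$. Multiplying $X_\eps-\mathrm{id}$ by a cutoff equal to one near $\partial\Cc$, we extend $X_\eps$ to a diffeomorphism of $\Xc$ for small $\eps$. It is the identity outside a fixed compact set, and is $O(\eps)$-close to the identity in every $C^k$. Set $h_\eps=h\circ X_\eps^{-1}$. Then
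\[
 \partial\Cc_\eps=X_\eps(\partial\Cc),\qquad
 \nabla h_\eps(X_\eps(x))=P_\eps(x)\quad\text{for }x\in\partial\Cc .
\]
Near $\partial\Cc$, Euler's identity also gives $h_\eps=h+\eps\Phi(\cdot,\nabla h)+O(\eps^2)$. This yields the required inclusion of sets.

\emph{Step 4: the margin.} Let $\mathcal N=\{h=0,\ h_z=0\}$. By the invariance in Step~2, $\{h_\eps=0,\ \partial_zh_\eps=0\}=X_\eps(\mathcal N)$. Uniformly for $x\in\mathcal N$,
\[
 (\partial_yh_\eps\,F)(X_\eps(x))=a(x)+\eps D(x)+O(\eps^2).
\]
We have $a\ge0$ on $\mathcal N$. By~\eqref{eq:D}, $D$ has a positive lower bound on a neighborhood of $\Zc$ in $\mathcal N$. On the rest of $\mathcal N$, $a$ has a positive lower bound. Now~\eqref{eq:marreg} gives $\mar(h_\eps)\ge c\,\eps$ for small $\eps$.
\end{proof}

\subsection{Systems for Which Every CBF Can Be Regularized}

The extremals can often be excluded from the dynamics alone. We call a system \emph{triangular} if, in smooth block coordinates on a neighborhood of $\Cc$,
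\[
 \dot x_i=F_i(x_1,\dots,x_{i+1})\quad(i<k),\qquad\dot x_k=\tilde f(x)+\tilde G(x)u,
\]
where $\tilde G$ and each $\partial F_i/\partial x_{i+1}$ have full row rank. This class contains the controllable linear systems, the systems that are feedback linearizable on a neighborhood of $\Cc$, and the fully actuated mechanical systems.

We also consider the \emph{quadrotor}, with position $d$, attitude $Q$ in a coordinate chart of $SO(3)$, and body-frame linear and angular velocities $w$ and $\omega$:
\[
 \dot d=Qw,\qquad\dot Q=Q\hat\omega,\qquad
 \dot w=w\times\omega-gQ^Te_3+u_1e_3,\qquad
 J\dot\omega=J\omega\times\omega+(u_2,u_3,u_4)^T .
\]
Here $g>0$, $J$ is positive definite, and $\hat\omega$ is the matrix of the cross product with $\omega$.

\begin{corollary}[Triangular Systems and the Quadrotor]\label{cor:all}
For a triangular system or the quadrotor, the following hold:
\begin{enumerate}
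\item every CBF for $\real^m$ has an outer and an inner regularization for $\real^m$;
\item every CBF for a compact convex $\Uc_0$ has an outer and an inner regularization for each compact convex $\Uc$ with $\Uc_0\subset\inter\Uc$.
\end{enumerate}
\end{corollary}
\begin{proof}
We show that there is no bounded relaxed extremal on a half-line. Then (i) follows from Theorem~\ref{thm:unbounded}. In (ii) all boundary extremals are singular and so define relaxed ones, and Theorem~\ref{thm:compact} applies.

For a triangular system, take $z=x_k$ and write $p=(p_1,\dots,p_{k-1})$. The condition $pF_z=0$ gives $p_{k-1}\equiv0$. Suppose that $i\le k-2$ and $p_j\equiv0$ for all $j>i$. Then
\[
 0=\dot p_{i+1}=-p_i\,\partial F_i/\partial x_{i+1}.
\]
This matrix does not depend on $z$, so convex combinations do not affect it, and $p_i\equiv0$. Hence $p\equiv0$, which is not allowed.

For the quadrotor, take $y=(d,Q,w_1,w_2)$ and $z=(w_3,\omega)$. Write the costate as three vectors $p_d,\Pi,\pi\in\real^3$, where $\Pi$ is the attitude costate in the body frame and $\pi_3=0$. Then
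\[
 pF=p_d\cdot Qw+(\Pi+\pi\times w)\cdot\omega-g\,e_3\cdot Q\pi .
\]
The condition $pF_z=0$ says that $\Pi+\pi\times w=0$ and that the third component of $Q^Tp_d+\omega\times\pi$ vanishes. For each $z$ satisfying~\eqref{eq:relaxed}, the costate equation $\dot\pi=-Q^Tp_d-\omega\times\pi$ therefore holds in all three components. In the spatial frame, the costate equations become
\[
 \dot p_d=0,\qquad\tfrac{d}{dt}(Q\pi)=-p_d,\qquad
 \tfrac{d}{dt}(Q\Pi)=p_d\times Qw+g\,Q\pi\times e_3 .
\]
Taking convex combinations only replaces $w$ by an average. If the costate is bounded on a half-line, we find in turn that $p_d=0$, that $Q\pi$ is constant, and that $Q\pi\times e_3=0$. The condition $pF=0$ now gives $e_3\cdot Q\pi=0$. Hence $\pi=0$ and $\Pi=0$, so $p=0$ again.
\end{proof}

\begin{corollary}[Dichotomy for Linear Systems]
Let $v=Ax+Bu$ and $\Uc=\real^m$. If $(A,B)$ is stabilizable, every CBF has an outer regularization. Otherwise, no strict CBF with compact safe set exists.
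\end{corollary}
\begin{proof}
Choose linear coordinates in which the range of $B$ is the $z$-subspace. Along a relaxed extremal, $P=(p,0)$ satisfies $\dot P=-PA$ and $PB=0$, so it annihilates the controllable subspace. If $(A,B)$ is stabilizable, $A$ acts on this annihilator with eigenvalues of negative real part. Thus $\|P(t)\|\to\infty$ as $t\to\infty$, and Theorem~\ref{thm:unbounded} applies with $\sigma=1$.

Otherwise, there is a complex row vector $w\ne0$ with $wA=\mu w$, $wB=0$, and $\operatorname{Re}\mu\ge0$. At a maximizer $x$ of $V(x)=|wx|^2$ over $\Cc$ we have $V>0$, and so $\nabla V\ne0$. Therefore $x\in\partial\Cc$ and $\nabla h=-\theta\nabla V$ with $\theta>0$. This gives $H(x)=-2\theta\operatorname{Re}(\mu)V(x)\le0$.
\end{proof}

We now return to Examples~\ref{ex:unbounded} and~\ref{ex:bounded}. Neither safe set admits a continuous safe controller. By Corollary~\ref{cor:all}, each lies between two arbitrarily close sets whose minimum-norm controllers are Lipschitz. In Example~\ref{ex:bounded}, the input bound increases by as little as desired. In Example~\ref{ex:unbounded}, the mechanism is visible in the function $1-x_1^2-(x_2+\eps x_1)^4$, whose margin is $2\eps$.

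\begin{remark}[The Two Sides Differ]
Let $\dot x_1=-x_1$, $\dot x_2=u\in\real$, and $h=2x_1-x_1^2-x_2^2$. Then $\Zc=\{0\}$ and~\eqref{eq:rank} holds. Up to scaling, the only boundary extremal is $x\equiv0$ with $P=(e^t,0)$. It is bounded on $I_{-1}$ but not on $I_1$. By Theorem~\ref{thm:iff}, $h$ has an outer regularization and no inner one.
\end{remark}

\begin{remark}[The Unbounded Case Needs a Structural Assumption]
In~\cite[Example~III.5]{AAC}, $f=(x_2,0)$, $G=(0,x_2^2)$, $h=1-\|x\|^2$, and $\Uc=\real$. At the points $(\pm1,0)$ of $\Zc$ we have $\ell_x=(0,\mp2)$, which is not parallel to $\nabla h$. So there are no boundary extremals. However, $v$ vanishes on the line $x_2=0$ for every input, so no nearby function is a strict CBF. Thus boundedness cannot be dropped from Corollary~\ref{cor:bounded} without an assumption such as~\eqref{eq:regular}, and~\eqref{eq:rank} cannot be dropped from Theorem~\ref{thm:iff}.
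\end{remark}

\section{Conclusions}

We have studied when a small deformation of a smooth compact safe set makes its minimum-norm controller Lipschitz. For compact convex input sets, and for unconstrained systems in regular form, the only possible obstruction is an extremal on the boundary (relaxed, in the second case) whose costate stays bounded for infinite time. The direction of time determines the side from which the set can be approximated. For triangular systems and the quadrotor there is no obstruction, up to an arbitrarily small enlargement of the input bounds. Necessity was proved only under the rank condition~\eqref{eq:rank}, for strictly convex or unconstrained inputs, and for margins proportional to the size of the deformation. Smaller margins, unbounded controllers for systems without a regular form, and safe sets defined by several CBFs remain open.

\appendices
\section{}

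The proof of Lemma~\ref{lem:dual} combines separation as in~\cite{Sullivan}, mollification of a continuity equation as in~\cite[Ch.~8]{AGS}, and a recentering argument from dichotomy theory~\cite{SS}.

We use the following standard \emph{closure property}, cf.~\cite[Ch.~1]{AC}. Let $(s_j,\log\rho_j)$ be uniformly Lipschitz and converge uniformly on a compact interval to $(s,\log\rho)$. If the distance from $(\dot s_j,-\dot\rho_j/\rho_j)(t)$ to $\Rc(s(t))$ tends to zero for a.e.\ $t$, then $(s,\rho)$ is a path. Indeed, the derivatives converge weakly in $L^2$, so by Mazur's lemma convex combinations of their tails converge a.e., and $\Rc(s(t))$ is closed and convex. Since $\Rc$ is compact, the property applies in particular to limits of paths.

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Reversing time and replacing $(w,\lambda,\varphi)$ by $(-w,-\lambda,-\varphi)$ reduces $\sigma=-1$ to $\sigma=1$. So let $\sigma\in\{0,1\}$. If $\Rc=\emptyset$, take $\varphi=1$. Otherwise, let $\Lambda>0$ bound $\|w\|$ and $|\lambda|$ on $\Rc$. It is enough to find a smooth $\varphi$, since polynomials are $C^1$-dense on compact sets. We assume that there is none and construct a bounded path on $I_\sigma$.

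\emph{Step 1: separation.} Associate with each smooth $\varphi$ the function $\nabla\varphi\,w-\lambda\varphi$ on $\Rc$ and, if $\sigma=1$, also the function $\varphi$ on a disjoint copy of $S$. We obtain a linear space of continuous functions that misses the open cone of positive functions. By the Hahn--Banach and Riesz theorems, there are finite nonnegative measures $\mu$ on $\Rc$ and $\nu$ on $S$, not both zero, with $\nu=0$ if $\sigma=0$, such that
\begin{equation}\label{eq:measure}
 \int\big(\nabla\varphi(s)w-\lambda\varphi(s)\big)\,d\mu+\int\varphi\,d\nu=0
\end{equation}
for all smooth $\varphi$. Taking $\varphi=1$ shows that $\mu\ne0$. We scale so that $\mu$ is a probability measure.

\emph{Step 2: mollification.} Let $\eta$ be the centered Gaussian density on $\real^N$ with covariance $\delta^2I$. For $x\in\real^N$, define
\[
 \beta(x)=\int\eta(x-s)\,d\mu,\qquad d\mu_x=\frac{\eta(x-s)}{\beta(x)}\,d\mu,
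\]
\[
 (V,L)(x)=\int(w,\lambda)\,d\mu_x,\qquad e(x)=\int\|x-s\|\,d\mu_x .
\]
Then $\beta$ is a positive probability density, and each $\mu_x$ is a probability measure on $\Rc$. The functions $V$ and $L$ are smooth and bounded by $\Lambda$. Moreover, $e(x)$ is at least the distance from $x$ to $S$, and $\int e\beta\le\sqrt N\delta$. Taking $\varphi(s)=\eta(x-s)$ in~\eqref{eq:measure} gives
\[
 \operatorname{div}(\beta V)+\beta L=\eta*\nu\ge0 .
\]
Let $\Psi_t$ be the flow of $V$, which is complete, and let $\rho_t(x)=\exp(-\int_0^tL(\Psi_\tau(x))\,d\tau)$. By Liouville's formula, $\beta(\Psi_t)\det(\partial_x\Psi_t)/\rho_t$ is nondecreasing in $t$, and constant if $\nu=0$. Thus $\rho_t\beta\le\beta(\Psi_t)\det(\partial_x\Psi_t)$ for all $t\in I_\sigma$. A change of variables yields
\begin{equation}\label{eq:means}
 \int\rho_t\,\beta\le1,\qquad\int\rho_t\,e(\Psi_t)\,\beta\le\sqrt N\delta\qquad(t\in I_\sigma).
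\end{equation}

\emph{Step 3: paths on finite intervals.} Fix $T>0$ and write $I_\sigma\cap[-T,T]=[T_0,T]$. By~\eqref{eq:means}, the function
\[
 \rho_{T_0}+\rho_T+\delta^{-1/2}\int_{T_0}^T\rho_t\,e(\Psi_t)\,dt
\]
has $\beta$-mean at most $2+2T\sqrt{N\delta}$. For small $\delta$, it is therefore at most $3$ at some point $x_\delta$. Put $s_\delta(t)=\Psi_t(x_\delta)$. Since $\rho_t\ge\exp(-\Lambda T)$, we have $\int_{T_0}^Te(s_\delta(t))\,dt\to0$ as $\delta\to0$. In particular, the $\Lambda$-Lipschitz curves $s_\delta$ stay in a bounded set.

Along a sequence $\delta\to0$, the pairs $(s_\delta(t),\log\rho_t(x_\delta))$ converge uniformly to some $(s,\log\rho)$, and $e(s_\delta(t))\to0$ for a.e.\ $t$. For such $t$, every weak limit point of the measures $\mu_{s_\delta(t)}$ is a probability measure on $\{s(t)\}\times\Rc(s(t))$. Since the fiber is convex, the distance from $(V,L)(s_\delta(t))$ to $\Rc(s(t))$ tends to zero. By the closure property, $(s,\rho)$ is a path on $[T_0,T]$, with
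\[
 \rho(0)=1,\qquad\rho(T_0)\le3,\qquad\rho(T)\le3 .
\]

\emph{Step 4: a bounded path.} Let $M_T$ be the maximum of this $\rho$, attained at $t_T$. If $M_T$ stays bounded along a sequence $T\to\infty$, the Arzel\`a--Ascoli theorem and the closure property give a bounded path on $I_\sigma$. Otherwise $M_T\to\infty$. Since $\log\rho$ is $\Lambda$-Lipschitz, the distance from $t_T$ to each endpoint is at least $\Lambda^{-1}\log(M_T/3)$, which tends to infinity. The paths $t\mapsto(s(t_T+t),\rho(t_T+t)/M_T)$ then converge, along a subsequence, to a path on $\real$ with $\rho\le\rho(0)=1$. Its restriction to $I_\sigma$ is a bounded path. Both cases contradict the hypothesis.
\end{proof}

\end{document}
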